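# Continuous super resolution trades sparsity for stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The map from trigonometric moments of order at most $N$ to a well-separated measure with $M$ nodes on $[0,1)^d$ is known to be Lipschitz continuous in the Wasserstein distance, with a constant of order $\sqrt{M/N^d}$. This map is defined for exact moments only, whereas a neural network must accept noisy data and return a short list of nodes. We ask how well the map extends to all data if the output may have $M+K$ nodes. The smallest Lipschitz constant of such an extension is of order
$$N^{-d/2}\left(\sqrt M+\frac{\min\{M(K+1)^{-1/d},\,N^{d-1}\}}{\sqrt{K+1}}\right).$$
The lower bound applies to the noise amplification of every continuous estimator. Continuity thus costs nothing in one dimension or for dense configurations in two, while dense configurations in three dimensions need of order $N$ spare nodes to keep the noiseless constant.

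*Key words and phrases:* super resolution, Wasserstein metric, Lipschitz extension, mapping degree.

*2020 AMS Mathematics Subject Classification:* 65T40, 49Q22, 54C20, 55M25.

## 1 Introduction

Single molecule localisation microscopy asks for the nodes $t_j\in[0,1)^d$ and weights $c_j$ of a measure $\mu=\sum_{j=1}^Mc_j\delta_{t_j}$, given noisy values of the moments
$$\hat\mu(k)=\sum_{j=1}^Mc_j\mathrm e^{-2\pi\mathrm ikt_j},\qquad k\in\mathcal B=\{k\in\mathbb Z^d:\|k\|_2\le N\}.$$
Neural networks are used successfully for this task [14, 15]. With their analysis in mind, Hockmann and Kunis [8] showed that the *Prony-map* $\hat\mu\mapsto\mu$ is Lipschitz continuous on the moments of well-separated measures. Noisy data lie outside this set. They also point out that the stability theory of ESPRIT compares an output only with the ground truth, and so gives no Lipschitz estimate between two noisy inputs.

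This suggests a question. *Does the Prony-map extend to all of $\mathbb C^{\mathcal B}$ with a comparable Lipschitz constant, and how many nodes must such an extension return?* A network with continuous activations that outputs $M+K$ positions and weights is a continuous map into the measures with at most $M+K$ nodes. Any obstruction for such maps therefore holds regardless of depth, width and training.

Our main result, Theorem 3.1, gives the optimal Lipschitz constant in terms of $M$, $K$ and $N$, with no logarithmic gap. The noiseless order is retained exactly when
$$K+1\gtrsim\min\{M^{d/(d+2)},\,N^{2d-2}/M\}.\tag{1}$$
With substantially fewer spare nodes, every continuous estimator amplifies noise more than the discontinuous least squares estimator does.

To our knowledge, this question has not been studied. The work on the diffraction limit [3, 9] concerns the required separation, and the guarantees for subspace methods [6, 10, 13] bound the distance to the ground truth for small noise. In compressed sensing, globally Lipschitz decoders have been obtained from Kirszbraun's theorem [4, 17]. We borrow this step, but it needs a Hilbert space as target and gives no control of the sparsity of the output. Qualitative obstructions to continuity are known for best approximation by networks [11] and for set prediction [18].

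The closest quantitative result is by Akofor and Kovalev [1]. They prove that retractions of the $n$-point subsets of a normed space onto the $(n-1)$-point subsets have Lipschitz constant at least of order $n$ in the Hausdorff metric. We share their idea of locating an obstruction on a circle. Our setting differs in that inputs are separated, outputs have complex weights, and spare nodes are allowed.

Section 2 fixes the notation and recalls the noiseless estimate. Section 3 contains the main theorem, the lower bound, and two constructions that together attain it. Two technical proofs are deferred to the appendix.

## 2 Preliminaries and known stability results

We write $|t-t'|$ for the maximum norm distance on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Throughout, $d\ge1$ and $\gamma\ge2\sqrt{\max(d,2)}$ are fixed, and the integers $N,M,K$ satisfy
$$q=\gamma/N,\qquad 1\le M\le(4q)^{-d},\qquad K\ge0.$$
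We abbreviate $\kappa=K+1$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\gamma$. Since a $q$-separated set has at most $q^{-d}$ points, $M$ covers its full range up to a constant.

**Definition 2.1 (Sparse measures and Wasserstein distance).** Let $\Sigma_n$ be the set of complex measures on $\mathbb T^d$ with at most $n$ nodes. Let $\mathcal M_M(q)\subset\Sigma_M$ consist of the measures of total mass one whose nodes have mutual distance at least $q$. As in [8], we use the norm
$$\|\nu\|_*=\sup\left\{\Big|\int f\,d\nu\Big|:\ f:\mathbb T^d\to\mathbb R,\ \operatorname{Lip}(f)\le1,\ \|f\|_\infty\le1\right\}.$$
Smooth $f$ suffice here. For measures of mass one, $\|\mu_1-\mu_2\|_*$ is the Wasserstein distance $W_1(\mu_1,\mu_2)$.

We impose no minimal weight, because the following estimate does not depend on one.

**Theorem 2.2 (Hockmann and Kunis, cf. [8, Thm. 3.18]).** *For $d\ge2$ and $\mu_1,\mu_2\in\mathcal M_M(q)$, one has $W_1(\mu_1,\mu_2)\lesssim\sqrt{M/N^d}\,\|\hat\mu_1-\hat\mu_2\|_2$.*

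**Definition 2.3 (Decoder).** A *decoder with $K$ spare nodes* is a map $R:\mathbb C^{\mathcal B}\to\Sigma_{M+K}$. It is *exact* if $R(\hat\mu)=\mu$ for all $\mu\in\mathcal M_M(q)$. We denote by $L(M,K)$ the infimum of the Lipschitz constants, from $\|\cdot\|_2$ to $\|\cdot\|_*$, of exact decoders.

**Remark 2.4.** Without continuity, no spare node is needed. If $R(y)\in\mathcal M_M(q)$ is a least squares fit to $y$, its moments are within $2\|y-\hat\mu\|_2$ of $\hat\mu$ for every $\mu\in\mathcal M_M(q)$. Theorem 2.2 then gives $\|R(y)-\mu\|_*\lesssim\sqrt{M/N^d}\,\|y-\hat\mu\|_2$.

Let $\eta\in(q/8,q/4]$ be a power of two and $G=\eta\mathbb Z^d/\mathbb Z^d$. We spread a measure onto this grid by
$$(U\mu)_g=\int\prod_{j=1}^d\big(1-|t_j-g_j|/\eta\big)_+\,d\mu(t),\qquad g\in G.$$
Thus $U\delta_t$ is a probability vector with barycentre $t$, supported on grid points at distance less than $\eta$ from $t$. Part (ii) of the next lemma restates the local estimates of [5, 8].

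**Lemma 2.5.** *Let $\mu=\sum_jc_j\delta_{t_j}$ and $\mu'$ be $q$-separated complex measures. Then*

*(i) $\|\hat\mu\|_2\lesssim N^{d/2}\|c\|_2$,*

*(ii) $\|U\mu-U\mu'\|_2\lesssim N^{-d/2}\|\hat\mu-\hat\mu'\|_2$.*

The proof is given in the appendix.

## 3 Main results

**Theorem 3.1 (Optimal Lipschitz constant).** *We have*
$$L(M,K)\asymp\Lambda(M,K):=N^{-d/2}\left(\sqrt M+\frac{\min\{M\kappa^{-1/d},\,N^{d-1}\}}{\sqrt\kappa}\right).$$

This follows from Theorems 3.3, 3.5 and 3.9 below.

**Remark 3.2.**

1) Comparing the two summands gives (1). The table lists the orders in some typical cases.

| Regime | $L(M,0)\big/\sqrt{M/N^d}$ | Spare nodes needed to remove the loss |
|---|---|---|
| $d=1$ | $1$ | none |
| $d=2$, $M\le N$ | $\sqrt M$ | $\sqrt M$ |
| $d=2$, $M\asymp N^2$ | $1$ | none |
| $d=3$, $M\le N^2$ | $\sqrt M$ | $M^{3/5}$ |
| $d=3$, $M\asymp N^3$ | $\sqrt N$ | $N$ |

2) For $K\ge1$, the theorem also holds if outputs must have mass one, so that the metric is $W_1$. Take a decoder with $K-1$ spare nodes and add $(1-R(y)(\mathbb T^d))\delta_0$. This at most doubles its Lipschitz constant.

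3) The lower bound involves nodes whose weights are at the noise level. It does not conflict with local results that assume the noise to be small compared with a minimal weight.

### 3.1 Lower bound for continuous decoders

The lower bound assumes neither exactness nor Lipschitz continuity.

**Theorem 3.3.** *There is $c=c(d,\gamma)>0$ such that, for every continuous decoder $R$ with $K$ spare nodes, some probability measure $\mu\in\mathcal M_M(q)$ and some $y\in\mathbb C^{\mathcal B}$ satisfy*
$$\|R(y)-\mu\|_*\ge c\,\Lambda(M,K)\,\|y-\hat\mu\|_2+c\,(MN)^{-3}.$$

We will force the decoder to spend many nodes on regions where it places almost no mass. The tool is a variant of Carathéodory's parametrisation of trigonometric moments [2].

**Lemma 3.4.** *Let $m\ge1$.*

*(i) Let $\nu$ be a complex measure with $n$ nodes on the unit circle and moments $\nu_l=\int\zeta^l\,d\nu(\zeta)$. If $\nu_1=\dots=\nu_{m-1}=0\ne\nu_m$, then $n\ge m$. If moreover $n=m$, then $|\nu_0|=|\nu_m|$.*

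*(ii) The continuous, positively homogeneous map*
$$\Gamma:\mathbb C^m\to\mathbb C^m,\qquad\Gamma_l(z)=\sum_{j=1}^m|z_j|\,\mathrm e^{\mathrm il\arg z_j},\quad l=1,\dots,m,$$
*satisfies $\|z\|_1\le m\|\Gamma(z)\|_\infty$ and has degree $\pm m!$.*

*Proof.* (i) Suppose $n\le m$ and let $\zeta_j$ be the nodes. Integrating $\zeta^{m-n}\prod_j(\zeta-\zeta_j)$ gives $\nu_m+a\nu_0=0$, where $a$ is the constant coefficient. We have $a=0$ for $n<m$ and $|a|=1$ for $n=m$.

(ii) Let $\nu$ have weights $|z_j|$ at $\zeta_j=\mathrm e^{\mathrm i\arg z_j}$. The Hermitian matrix $(\nu_{l-l'})_{l,l'=0}^m$ has rank at most $m$, so it is not strictly diagonally dominant. This gives the inequality.

Let $\Gamma(z)=(0,\dots,0,1)$. By (i), $\nu$ has $m$ distinct nodes and mass one. Then $\nu_m=1$ forces $\zeta_j^m=1$, and the other moments force $|z_j|=1/m$. So there are exactly $m!$ preimages, which differ by permutations of the coordinates. These permutations preserve $\Gamma$ and the orientation of $\mathbb C^m$. It remains to show that the preimages are regular.

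Real variations $a_j$ of the moduli and $b_j$ of the arguments change $\Gamma_l$ by $A_l+\mathrm ilB_l$, where $A_l=\sum_ja_j\zeta_j^l$ and $B_l=\frac1m\sum_jb_j\zeta_j^l$. Suppose all these changes vanish. For $l<m$, conjugating equation $m-l$ gives $A_l-\mathrm i(m-l)B_l=0$, so $A_l=B_l=0$. The same holds for $l=m$, since $A_m$ and $B_m$ are real. Discrete Fourier inversion yields $a=b=0$. ∎

*Proof of Theorem 3.3.* It suffices to treat the larger summand of $\Lambda$.

For the first summand, let $\mu_1$ be uniform on $M$ points of $q\mathbb Z^d\cap[0,\frac14]^d$, and let $\mu_2$ be its translate by $(\frac12,\dots,\frac12)$. Then $\|\mu_1-\mu_2\|_*\ge\frac14$, while $\|\hat\mu_1-\hat\mu_2\|_2\lesssim\sqrt{N^d/M}$. One of the two measures is at distance at least $\frac18$ from $R(\hat\mu_1)$, as required.

If $d=1$ or $3\cdot4^d\kappa>M$, the first summand dominates up to a constant. We therefore assume $d\ge2$ and $3\cdot4^d\kappa\le M$, and set
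$$P=3\kappa,\qquad h=\frac1{4\lceil P^{1/d}\rceil}\ge2q,\qquad m=\min\left\{\Big\lfloor\frac M{2P}\Big\rfloor,\Big\lceil\frac h{16q}\Big\rceil^{d-1}\right\}\ge1.$$
The second summand of $\Lambda$ is of order $N^{-d/2}hm\sqrt\kappa$. Suppose that, for all $y$ and all probability measures $\mu\in\mathcal M_M(q)$,
$$\|R(y)-\mu\|_*\le c\,N^{-d/2}hm\sqrt\kappa\,\|y-\hat\mu\|_2+\varepsilon,\qquad\varepsilon=c\,(q/M)^3.\tag{2}$$
We derive a contradiction for small $c$. No implicit constant below depends on $c$.

*Step 1: a family of inputs.* Choose $P$ disjoint open cubes of side $h$ in $[\frac12,\frac34]^d$. In coordinates centred in the $p$th cube, consider the ring
$$\mathcal A_p=\Big\{\tfrac h8\le\sqrt{x_1^2+x_2^2}\le\tfrac h4,\ \ |x_j|\le\tfrac h4\text{ for }j\ge3\Big\},$$
and let $\vartheta_p$ be the polar angle of $(x_1,x_2)$. In each ring choose $m$ coaxial circles whose radii and remaining coordinates lie on a grid of spacing $2q$. Points on different circles are then $q$-separated.

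The function $\phi_p=(1-16\operatorname{dist}(\cdot,\mathcal A_p)/h)_+$ is supported in the $p$th cube, at Euclidean distance at least $h/30$ from the axis. Hence
$$\Phi(\nu)=\Big(\int\phi_p\,\mathrm e^{\mathrm il\vartheta_p}d\nu\Big)_{1\le p\le P,\ 1\le l\le m}\quad\text{satisfies}\quad\|\Phi(\nu)\|_\infty\lesssim\frac mh\|\nu\|_*.\tag{3}$$

Choose also $M-Pm$ *fixed* and $\kappa$ *variable anchors*, all distinct, in $q\mathbb Z^d\cap[0,\frac14]^d$. For $z$ in the sphere $S=\{z\in\mathbb C^{Pm}:\|z\|_1=q/8\}$ and $s\in[0,1]$, let $\xi=\xi_{z,s}$ have

- weight $1$ at each fixed anchor,
- weight $s$ at each variable anchor,
- weight $|z_{p,j}|$ at angle $\arg z_{p,j}$ on the $j$th circle of ring $p$.

This measure is $q$-separated, has at most $M+\kappa$ nodes, and has mass $Z\in[1,2M]$. The output $\nu=\nu_{z,s}=Z\,R(\hat\xi/Z)$ depends continuously on $(z,s)$. Moreover $\Phi(\xi)=\Gamma^P(z)$, where $\Gamma^P$ is the $P$-fold product of $\Gamma$. By Lemma 3.4 (ii), $h\ge q$ and $Pm^2\le M^2$,
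$$\|\Gamma^P(z)\|_\infty\ge\frac q{8Pm}\ge\frac1{8c}\,\frac{mM\varepsilon}{h^2}.\tag{4}$$

*Step 2: consequences of (2).* Let $J$ be a set of at least $2\kappa$ rings, and let $\beta$ be the mass of $\xi$ on them. The $\kappa$ smallest weights on their circles are at most $\beta/(\kappa m)$ each and at most $\beta/2$ in total. Moving these weights to $\kappa$ different fixed anchors gives a nonnegative measure $\mu$ with $\mu/Z\in\mathcal M_M(q)$. By Lemma 2.5 (i), $\|\hat\xi-\hat\mu\|_2\lesssim N^{d/2}\beta/(m\sqrt\kappa)$. For small $c$, (2) yields
$$\|\nu-\mu\|_*\le\frac{h\beta}{64}+2M\varepsilon,\qquad\|\nu-\xi\|_*\le\beta+2M\varepsilon.\tag{5}$$

Taking all rings gives $\|\nu-\xi\|_*<q/2$. Testing with $(q/2-|\cdot-a|)_+$ shows that $\nu$ has a node at distance less than $q/2$ from each anchor $a$ of weight one. The $P$ cubes therefore contain at most $Pm+K$ nodes of $\nu$, and at most $Pm-1$ if $s=1$.

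*Step 3: the degree argument.* Let $\mathbf e\in\mathbb C^{Pm}$ consist of $P$ copies of $(0,\dots,0,1)$, and put $F_s(z)=\Phi(\nu_{z,s})-\varepsilon\mathbf e$.

For $s=0$ we have $\xi/Z\in\mathcal M_M(q)$, so (2) and (3) give $\|F_0(z)-\Gamma^P(z)\|_\infty\lesssim mM\varepsilon/h$. By (4), $F_0$ is homotopic to $\Gamma^P$ as a map $S\to\mathbb C^{Pm}\setminus\{0\}$. It thus has nonzero degree.

If $\Phi(\nu)$ is a positive multiple of $\mathbf e$, then every cube contains at least $m$ nodes of $\nu$. This is Lemma 3.4 (i) for the image of $\phi_p\nu$ under $\mathrm e^{\mathrm i\vartheta_p}$. By Step 2, it cannot happen for $s=1$. So $F_1$ avoids the ray $[0,\infty)\,\mathbf e$ and has degree zero. Consequently, $F_s(z)=0$ for some $(z,s)$.

*Step 4: the contradiction.* At this point every cube contains at least $m$ nodes of $\nu$. The set $J$ of cubes with exactly $m$ nodes therefore has at least $P-K\ge2\kappa$ elements. Lemma 3.4 (i) gives $|\int\phi_p\,d\nu|=\varepsilon$ for $p\in J$. Testing the first inequality in (5) with $\frac h{16}\sum_{p\in J}\phi_p$, we obtain
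$$\frac h{16}\Big(\frac\beta2-P\varepsilon\Big)\le\frac{h\beta}{64}+2M\varepsilon,$$
so that $\beta\lesssim M\varepsilon/h$. Now (3) and the second inequality in (5) give
$$\|\Gamma^P(z)\|_\infty\le\varepsilon+\|\Phi(\xi-\nu)\|_\infty\lesssim mM\varepsilon/h^2.$$
This contradicts (4) for small $c$. ∎

### 3.2 Upper bound for few nodes

**Theorem 3.5.** *We have $L(M,K)\lesssim N^{-d/2}\big(\sqrt M+M\kappa^{-1/d-1/2}\big)$.*

For both upper bounds we may assume $\kappa\le M$, since the first summand already dominates at $\kappa=M$. Kirszbraun's theorem [12] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. By Lemma 2.5 (ii), $\hat\mu\mapsto U\mu$ therefore extends to a map $\tilde U:\mathbb C^{\mathcal B}\to\mathbb C^G$ with Lipschitz constant $\lesssim N^{-d/2}$. Our decoders are $R=\mathcal S\circ\tilde U$, where
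$$\mathcal S:\mathbb C^G\to\Sigma_{M+K},\qquad\mathcal S(U\mu)=\mu\quad\text{for }\mu\in\mathcal M_M(q).$$

All weights and positions constructed below are semialgebraic in $u\in\mathbb C^G$. After removing finitely many points, a line segment in $\mathbb C^G$ thus splits into intervals on which these quantities are $C^1$ and every case distinction has a constant outcome [16]. A dot denotes the derivative on such an interval, traversed at unit speed. For a measure $\nu$, we let $\|\dot\nu\|_*$ be the supremum of $|(\int f\,d\nu)^{\boldsymbol\cdot}|$ over smooth test functions. If $\mathcal S$ is continuous, a uniform bound on $\|\dot{\mathcal S}\|_*$ bounds its Lipschitz constant.

We first convert $u$ into a measure. Put
$$v_g=\operatorname{sgn}(u_g)\Big(|u_g|-\max_{|g'-g|=2\eta}|u_{g'}|\Big)_+.$$
No two points of $\operatorname{supp}v$ are at distance $2\eta$, so $|g-g'|\le\eta$ is an equivalence relation on this set. For its classes $C_i$, define in local coordinates
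$$c_i=\sum_{g\in C_i}v_g,\qquad t_i=\frac{\sum_{g\in C_i}|v_g|\,g}{\sum_{g\in C_i}|v_g|},\qquad\xi(u)=\sum_ic_i\delta_{t_i}.$$
Classes with $c_i=0$ are omitted.

**Lemma 3.6.** *The nodes $t_i$ are $\eta$-separated, and $\xi(U\mu)=\mu$ for $q$-separated $\mu$. The speeds $s_i=|\dot c_i|+|c_i||\dot t_i|/\eta$ satisfy $\sum_is_i^2\lesssim1$.*

*Proof.* Different classes are at least $3\eta$ apart, and $t_i$ is within $\eta$ of each point of $C_i$. For $u=U\mu$, grid points belonging to the same node are at most $\eta$ apart, and those belonging to different nodes are more than $q-2\eta\ge2\eta$ apart. Hence $v=u$, and the classes reproduce $\mu$. Finally, $s_i\le2\sum_{g\in C_i}|\dot v_g|$, each class has at most $2^d$ points, and $u\mapsto v$ has Lipschitz constant at most $1+5^{d/2}$. ∎

Next we choose a threshold, a quadratic relative of the resampling threshold of Fearnhead and Clifford [7]:
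$$\tau^2=\min_{|I|\le M}\frac{\sum_{i\notin I}|c_i|^2}{M+\kappa/4-|I|}.$$
It vanishes exactly if $\xi(u)\in\Sigma_M$, and then we set $\mathcal S(u)=\xi(u)$. This makes the decoder exact, and on such intervals $\|\dot{\mathcal S}\|_*\le\sum_is_i\lesssim\sqrt M$.

For $\tau>0$, put
$$x_i=|c_i|/\tau,\qquad\rho_i=\min(1,x_i)^2,\qquad b_i=\operatorname{sgn}(c_i)(|c_i|-\tau)_+,\qquad r_i=\operatorname{sgn}(c_i)\,\tau\rho_i.$$
We call node $i$ *heavy* if $x_i>1$ and *light* otherwise. The number $\rho_i$ is the share of an output node allotted to it. Direct computation gives
$$|\dot b_i|,\ |\dot r_i|\le2\sqrt{\rho_i}\,s_i+\rho_i|\dot\tau|,\qquad\tau\sqrt{\rho_i}\,|\dot t_i|\le\eta s_i.\tag{6}$$

**Lemma 3.7.** *We have $\sum_i\rho_i\le M+\kappa/4$, $\ |\dot\tau|\lesssim\kappa^{-1/2}$, and $|\dot\tau|\sum_{x_i<1}\rho_i\lesssim\sqrt M$.*

*Proof.* Let $I$ be a minimiser and $H=M+\kappa/4-|I|\in[\kappa/4,2M]$. Then $\sum_{i\notin I}x_i^2=H$, which gives the first claim. Every $i\in I$ has $x_i\ge1$, since otherwise removing it would lower the quotient. Thus $\sum_{x_i<1}\rho_i\le H$. Both remaining claims follow from $|\dot\tau|\le H^{-1/2}\|\dot c\|_2$. ∎

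Let $\ell_0$ be the smallest power of two with $\ell_0^{-d}\le\max(1,\kappa/2)$. Then $\ell_0\asymp\kappa^{-1/d}$ and $\eta\le\ell_0\le1$. From now on, a *cube* is a half-open dyadic cube $Q\subset[0,1)^d$ with side $\ell(Q)\in[\eta,\ell_0]$ and centre $z_Q$. The largest cubes are *roots* and the smallest are *leaves*.

For a root $Q$, set $\zeta_Q=\delta_{z_Q}$ if $\ell_0<1$, and $\zeta_Q=0$ if $\ell_0=1$. These measures use at most $\kappa/2$ nodes altogether. Let $\beta_Q(t)$ be the fraction of $t+[-\eta/2,\eta/2]^d\subset\mathbb T^d$ that lies in $Q$. Both of our constructions have the form
$$\mathcal S(u)=\sum_ib_i\delta_{p_i}+\sum_i\sum_{F\text{ leaf}}r_i\,\beta_F(t_i)\,\pi_F\qquad(\tau>0).\tag{7}$$
Here each $\pi_F$ is a nonnegative measure of mass at most one, and $p_i=t_i$ whenever $x_i\ge3$. Both $p_i$ and $\pi_F$ will depend continuously on the list $(c_i,t_i)_i$ and be unaffected by additional nodes of weight zero.

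**Lemma 3.8.** *Such a map $\mathcal S$ is continuous. Suppose that on some interval there are a partition of $[0,1)^d$ into cubes $T$ and numbers $D_T\ge\ell(T)|\dot\tau|$ such that*

*(i) all leaves $F\subset T$ share one measure $\pi_F=\pi_T$, with $\|\pi_T-\delta_{z_T}\|_*\lesssim\ell(T)$ and $\tau\|\dot\pi_T\|_*\lesssim D_T$,*

*(ii) every heavy node $t_i\in T$ satisfies $|p_i-t_i|\lesssim\ell(T)$ and $\tau|\dot p_i|\lesssim s_i+D_T$.*

*Then, with $\rho(T)=\sum_{i:\,\beta_T(t_i)>0}\rho_i$,*
$$\|\dot{\mathcal S}\|_*\lesssim\sqrt M+\sum_T\rho(T)D_T.$$

*Proof.* Continuity is checked in the appendix. Write
$$\mathcal S=\sum_ic_i\min(1,x_i)\,\delta_{t_i}+\sum_{1<x_i<3}b_i(\delta_{p_i}-\delta_{t_i})+\sum_{i,T}r_i\beta_T(t_i)(\pi_T-\delta_{t_i}).$$
The derivative of the first sum has norm at most $2\sum_i\sqrt{\rho_i}s_i+|\dot\tau|\sum_{x_i<1}\rho_i$.

In the other two sums we have $|b_i|\le2\tau$, $|r_i|=\tau\rho_i$ and $\operatorname{Lip}(\beta_T)\lesssim1/\eta$. By (6) and the product rule, each nonzero term has a derivative of norm $\lesssim\sqrt{\rho_i}s_i+\rho_iD_T$. Each $i$ occurs with at most $2^d$ cubes $T$. Lemmas 3.6 and 3.7 finish the proof, since they give $\sum_i\sqrt{\rho_i}s_i\lesssim\sqrt M$. ∎

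*Proof of Theorem 3.5.* Take $p_i=t_i$ and $\pi_F=\zeta_T$, where $T$ is the root containing $F$. The output has at most $\sum_i\rho_i+\kappa/2<M+\kappa$ nodes. Lemma 3.8 applies to the partition into roots with $D_T=\ell_0|\dot\tau|\lesssim\kappa^{-1/d-1/2}$, and $\sum_T\rho(T)\lesssim M$. ∎

### 3.3 Upper bound for many nodes

**Theorem 3.9.** *We have $L(M,K)\lesssim N^{-d/2}\big(\sqrt M+N^{d-1}\kappa^{-1/2}\big)$.*

Instead of carrying the residuals $r_i$ to the centres of the roots, we deposit them at nearby output nodes. Where no heavy node is available, we create one output node by contracting several nodes of a cube to its centre. Nodes close to the boundary of the cube cannot be contracted continuously. By separation there are only $O((\ell(Q)N)^{d-1})$ of them, and this produces the term $N^{d-1}$.

Write $[x]=\min(1,\max(0,x))$. Let $\omega_{Q,i}=\operatorname{dist}(t_i,\partial Q)/\eta$ for $t_i\in Q$, with the boundary taken in $\mathbb R^d$, and let $\omega_{Q,i}=0$ otherwise. The symbol $Q'$ runs over the children of $Q$. Define
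$$g_{Q,i}=\rho_i[\omega_{Q,i}-1]^2,\qquad n_Q=\sum_ig_{Q,i},\qquad n_Q^*=\max_{Q'}n_{Q'},$$
$$\sigma_Q=[n_Q-2],\qquad\sigma_Q^*=[n_Q^*-2],\qquad\theta_Q=[4-n_Q^*].$$
Leaves have $n_Q=0$, and we set $n_Q^*=0$ for them. Note that $\sum_{Q'}n_{Q'}\le n_Q$.

*Positions.* Start from $p=t_i$ and pass through the cubes $Q\ni t_i$ from leaf to root. At each cube, replace
$$p\quad\text{by}\quad p+[3-x_i]\,[\omega_{Q,i}]\,\theta_Q\,(z_Q-p).\tag{8}$$
The final point is $p_i$. For a vector $V$ indexed by the nodes, write $\langle V\rangle=\sum_iV_i\delta_{p_i}$.

*Recipients within a cube.* Set
$$\alpha_i=[2-x_i],\qquad m_Q=\sum_i\alpha_ig_{Q,i},\qquad w_{Q,i}=g_{Q,i}\big(1-\alpha_i[2-m_Q]\big).$$
The numbers $g_{Q,i}$, $m_Q$ and $w_{Q,i}$ do not decrease when $Q$ is replaced by its parent. Since $m_Q[2-m_Q]\le1$, we have $n_Q-1\le\|w_Q\|_1\le n_Q$. Let $\lambda_Q=w_Q/\|w_Q\|_1$ if $n_Q>2$, and $\lambda_Q=0$ otherwise. Then $\lambda_{Q,i}\le\rho_i$.

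*The measures $\pi_F$.* Put $\Pi_Q=0$ for leaves and recursively, with $0/0=0$,
$$A_Q=\frac{\sum_{Q'}\Pi_{Q'}}{\sum_{Q'}\sigma_{Q'}},\qquad\Pi_Q=(\sigma_Q-\sigma_Q^*)\lambda_Q+\sigma_Q^*A_Q.$$
By induction, $\Pi_Q$ is a nonnegative vector with sum $\sigma_Q$, supported on the nodes in $Q$. For a leaf $F$ with root $Q_0$, define
$$\pi_F=\sum_{Q\supsetneq F}\big\langle\Pi_Q-\sigma_{Q_F}A_Q\big\rangle+(1-\sigma_{Q_0})\,\zeta_{Q_0},\tag{9}$$
where $Q_F$ is the child of $Q$ containing $F$. The term of $Q$ is nonnegative with mass $\sigma_Q-\sigma_{Q_F}$, so $\pi_F$ has mass at most one.

These objects are continuous in the list of nodes. Indeed, step (8) is the identity when $t_i\in\partial Q$, and the bounded vectors $\lambda_Q$ and $A_Q$ are discontinuous only where their coefficients vanish. Nodes of weight zero have $g_{Q,i}=0$ and no influence.

**Lemma 3.10.** *With these choices, the measure (7) has at most $M+K$ nodes.*

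*Proof.* Suppose a light node $i$ receives mass in (9). Then $w_{Q,i}>0$ for some $Q$ with $\sigma_Q>\sigma_Q^*$. This implies $\theta_Q=1$ and, since $\alpha_i=1$, also $m_Q>1$. The maximal cubes with $\theta_Q=1$ and $m_Q>1$ are disjoint, and $\alpha_ig_{Q,i}>0$ for one of them.

Fix such a maximal cube $Q$. All nodes with $\alpha_ig_{Q,i}>0$ have $x_i<2$ and $\omega_{Q,i}>1$. Step (8) sends them to $z_Q$, and they move together afterwards. If one of them is heavy, their common position is counted among the heavy nodes. Otherwise we charge it to the light nodes in $Q$, whose shares $\rho_i$ sum to at least $m_Q>1$. Including the centres of the roots, there are at most $\sum_i\rho_i+\kappa/2<M+\kappa$ positions. ∎

We call $Q$ *thin* if $n_Q\le4$ and *thick* otherwise, and we put
$$E_Q=|\dot\tau|+\Big(\sum_{t_i\in Q}s_i^2\Big)^{1/2}.$$
Subcubes of thin cubes are thin. In a thin cube at most one child has $\sigma_{Q'}>0$, so
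$$\sigma_{Q'}A_Q=\Pi_{Q'}\qquad\text{for every child $Q'$ of a thin cube $Q$.}\tag{10}$$

**Lemma 3.11.** *The following estimates hold.*

*(i) For every cube, $\tau\big(|\dot\sigma_Q|+|\dot\sigma_Q^*|+|\dot\theta_Q|+\|\dot\lambda_Q\|_1\big)\lesssim E_Q$.*

*(ii) If $Q$ is thin, then $\tau\|\dot\Pi_Q\|_1\lesssim E_Q$.*

*(iii) If $Q$ is thick or a root and $t_i\in Q$, then $p_i\in Q$ and $\tau|\dot p_i|\lesssim\ell(Q)\big(E_Q+s_i/\sqrt{\rho_i}\big)$.*

*Proof.* (i) Differentiation and (6) give
$$\tau|\dot g_{Q,i}|\lesssim\sqrt{g_{Q,i}}\,s_i+g_{Q,i}|\dot\tau|,\qquad\tau|\dot\alpha_i|\lesssim s_i+|\dot\tau|.$$
Hence $\tau\sum_i|\dot g_{Q,i}|\lesssim(\sqrt{n_Q}+n_Q)E_Q$. This bounds the first three derivatives, because they vanish unless the count $n_Q$ or $n_Q^*$ involved is at most $4$.

For $n_Q>2$, we also obtain $\tau|\dot m_Q|\lesssim n_QE_Q$. Differentiating the factor $[2-m_Q]$ contributes at most $2|\dot m_Q|$ to $\|\dot w_Q\|_1$. Therefore $\tau\|\dot w_Q\|_1\lesssim n_QE_Q\lesssim\|w_Q\|_1E_Q$, which bounds $\dot\lambda_Q$.

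(ii) We may assume $\sigma_Q>0$. The subcubes of $Q$ with $\sigma>0$ form a chain $Q_1\subset\dots\subset Q_n=Q$. Indexing by $l$ and setting $\sigma_0=0$, we have $\Pi_Q=\sum_l(\sigma_l-\sigma_{l-1})\lambda_l$. Summation by parts gives
$$\dot\Pi_Q=\sum_l(\sigma_l-\sigma_{l-1})\dot\lambda_l+\dot\sigma_n\lambda_n-\sum_{l<n}\dot\sigma_l(\lambda_{l+1}-\lambda_l).$$
The vectors $w_l$ increase entrywise and have norms in $[1,4]$. Thus
$$\sum_{l<n}\|\lambda_{l+1}-\lambda_l\|_1\le2\sum_{l<n}\big(\|w_{l+1}\|_1-\|w_l\|_1\big)\le6,$$
and (i) proves the claim, whatever the length of the chain.

(iii) Every proper ancestor of $Q$ has a thick child and hence $\theta=0$. So only subcubes of $Q$ act in (8), and $p_i\in Q$. By (6) and (i), a step at a cube of side $\ell$ increases $\tau|\dot p|$ by $O\big(\ell\,(E_Q+s_i/\sqrt{\rho_i})\big)$. Initially $\tau|\dot t_i|\le\eta s_i/\sqrt{\rho_i}$, and the sides form a geometric series. ∎

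*Proof of Theorem 3.9.* The maximal thin cubes $T$ partition $[0,1)^d$. Let $\hat T$ be the parent of $T$, or $T$ itself if it is a root. We verify the assumptions of Lemma 3.8 with $D_T=\ell(T)E_{\hat T}$. Assumption (ii) follows from Lemma 3.11 (iii) applied to $\hat T$.

For $F\subset T$, the terms in (9) with $Q\subset T$ telescope by (10). The terms with $Q\supsetneq\hat T$ vanish, because there $\sigma_{Q_F}=\sigma_Q^*=\sigma_Q=1$. Thus
$$\pi_F=\pi_T=\begin{cases}\langle\Pi_T\rangle+(1-\sigma_T)\zeta_T,&T\text{ a root},\\[2pt] \langle\Pi_T+\Pi_{\hat T}-\sigma_TA_{\hat T}\rangle,&\text{otherwise.}\end{cases}$$
Unless $\ell(T)=1$, this is a probability measure on $\hat T$. In either case $\|\pi_T-\delta_{z_T}\|_*\lesssim\ell(T)$. Its derivative consists of the motion of the positions and the change of the weights.

*Motion.* The vector $V$ inside $\langle\cdot\rangle$ is a combination of vectors $\lambda_Q$ with nonnegative coefficients of sum at most one. Hence $V_i\le\rho_i$ and $\sum_iV_i\le1$. Lemma 3.11 (iii) gives
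$$\tau\sum_iV_i|\dot p_i|\lesssim\ell(T)\Big(E_{\hat T}+\sum_i\sqrt{V_i}\,s_i\Big)\lesssim D_T.$$

*Weights.* A measure of total mass zero on a cube $Q$ has norm at most $\ell(Q)$ times its total variation. If $\ell(Q)=1$, this holds for every measure. When $T$ is a root, Lemma 3.11 (i) and (ii) therefore give the required bound.

Now let $Q$ be thick. Let $V$ be either $\Pi_Q$, or $\Pi_T+\Pi_Q-\sigma_TA_Q$ for a thin child $T$. Apart from the summand $\Pi_T$, this probability vector equals
$$(1-\sigma_Q^*)\lambda_Q+a\sum_{Q'}\Pi_{Q'},$$
where $0\le a\le1$ and $a\sum_{Q'}\sigma_{Q'}$ is $\sigma_Q^*$ or $\sigma_Q^*-\sigma_T$, respectively. Differentiating the last relation gives $\tau|\dot a|\sum_{Q'}\sigma_{Q'}\lesssim E_Q$. By Lemma 3.11,
$$\dot V=a\sum_{Q'\text{ thick}}\dot\Pi_{Q'}+W,\qquad\tau\|W\|_1\le CE_Q,$$
with $C$ depending only on $d$. The vector $W$ has sum zero, and $\langle W\rangle$ is supported in $Q$. Moreover, $a$ times the number of thick children is at most one. By induction on the side length,
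$$\tau\|\langle\dot V\rangle\|_*\le\max_{Q'\text{ thick}}\tau\|\langle\dot\Pi_{Q'}\rangle\|_*+C\ell(Q)E_Q\le2C\ell(Q)E_Q.$$
This completes the proof of assumption (i).

*Summation.* Nodes with $\omega_{T,i}\ge2$ contribute at most $n_T\le4$ to $\rho(T)$. All other contributing nodes are $\eta$-separated and lie within $2\eta$ of $\partial T$. Hence $\rho(T)\lesssim(\ell(T)/\eta)^{d-1}$, and
$$\sum_T\rho(T)D_T\lesssim N^{d-1}\sum_T\ell(T)^dE_{\hat T}\le N^{d-1}\bigg(|\dot\tau|+\sum_Q\ell(Q)^d\Big(\sum_{t_i\in Q}s_i^2\Big)^{1/2}\bigg).$$
By the Cauchy–Schwarz inequality and Lemma 3.6, the cubes of side $\ell$ contribute $O(\ell^{d/2})$ to the last sum. That sum is therefore $\lesssim\ell_0^{d/2}\asymp\kappa^{-1/2}$. Lemmas 3.7 and 3.8 now give $\|\dot{\mathcal S}\|_*\lesssim\sqrt M+N^{d-1}\kappa^{-1/2}$. Together with Lemma 3.10, this proves the theorem. ∎

## 4 Conclusion

The Prony-map has a Lipschitz extension to all noisy data with sparse outputs. Its constant has the noiseless order precisely when the number of spare nodes satisfies (1). Below this number, every continuous method loses a factor that a discontinuous selection step avoids, and Theorem 3.1 determines this factor.

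We have not tracked how the constants depend on $d$, and the use of Kirszbraun's theorem leaves the cost of evaluating the decoders open. Our outputs also need not be separated on noisy data. We do not know the optimal constant under this additional requirement.

## Appendix

*Proof of Lemma 2.5.* (i) Convolve $\mu$ with the uniform probability density on a centred cube of side $1/(2N)$. The translates of this cube are disjoint, and the Fourier coefficients of the density are at least $(2/\pi)^d$ on $\mathcal B$. Parseval's identity gives the claim.

(ii) We use the localising function of [8]. Let $D=\max(d,2)$, let $\chi$ be the indicator of $[-\sqrt D/2,\sqrt D/2]$, and put
$$\varphi(x)=\chi(x)\cos^2(\pi x/\sqrt D),\qquad A=\varphi*\varphi,\qquad B=\chi*\varphi.$$
Since $\varphi''=\frac{2\pi^2}D(\chi-2\varphi)$, the function $\psi=(4\pi^2+\Delta)\prod_jA(x_j)$ equals
$$\psi(x)=\frac{2\pi^2}D\Big(2(D-d)\prod_jA(x_j)+\sum_lB(x_l)\prod_{j\ne l}A(x_j)\Big).$$
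We have $0\le B\le B(0)$. The function $A\ge0$ has a strict global maximum at zero, with $A''(0)<0$. For every $j$, some nonzero summand contains the factor $A(x_j)$. Hence $\psi\ge0$ and $\psi(0)-\psi(x)\gtrsim|x|^2$ for $|x|\le\sqrt D$, while $\psi(x)=0$ for $|x|\ge\sqrt D$.

The transform $\hat\psi(v)=4\pi^2(1-\|v\|_2^2)\prod_j\hat\varphi(v_j)^2$ is at most $\hat\psi(0)$ and is nonpositive outside the unit ball. As $\hat\varphi(v)=O(|v|^{-3})$, Poisson summation applies.

Pair a node $t$ of $\mu$ with a node $t'$ of $\mu'$ if $|t-t'|<\sqrt D/N\le q/2$. Each node has at most one partner. For a pair, write $c,c'$ for the weights and $x=N(t-t')$. Summing $\hat\psi(k/N)|\hat\mu(k)-\hat\mu'(k)|^2$ over $\mathbb Z^d$ gives
$$\frac{\hat\psi(0)}{N^d}\|\hat\mu-\hat\mu'\|_2^2\ge\psi(0)\sum_{\text{unpaired}}|c|^2+\sum_{\text{pairs}}\Big(\big(\psi(0)-\psi(x)\big)\big(|c|^2+|c'|^2\big)+\psi(x)|c-c'|^2\Big).$$
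The term of a pair is at least $\frac12\psi(0)|c-c'|^2$, and it is also $\gtrsim|x|^2|c|^2$. Since $\|U\delta_t\|_2\le1$ and $\|U\delta_t-U\delta_{t'}\|_2\lesssim|x|$, it is $\gtrsim\|U(c\delta_t-c'\delta_{t'})\|_2^2$. Every grid point is affected by at most one node of each measure, so summing over the pairs and the unpaired nodes proves (ii). ∎

*Proof of the continuity in Lemma 3.8.* Let $u^n\to u$, so that $v^n\to v$. For large $n$, each class of $v$ lies in its own class of $v^n$, and the corresponding weights and positions converge. The weights of all other classes of $v^n$ tend to zero. Every subsequence thus has a further subsequence along which the list $(c_i,t_i)_i$ converges to the list of $u$, padded with nodes of weight zero.

The threshold $\tau$ is continuous in the list and unchanged by padding. If $\tau(u)>0$, the same is true of (7), and $\mathcal S(u^n)\to\mathcal S(u)$.

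If $\tau(u)=0$, we use that $|c_i-b_i|\le\tau$ and $|r_i|\le\tau$, and that $p_i=t_i$ unless $|b_i|\le2\tau$. These give $\|\mathcal S(u^n)-\xi(u^n)\|_*\lesssim|G|\,\tau(u^n)\to0$, while $\xi(u^n)\to\xi(u)=\mathcal S(u)$. ∎
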